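# Ridge regression and admissible estimation over spheres of unknown radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear model with $n$ observations, $d$ Gaussian predictors and Gaussian errors, the minimax estimator over a sphere is the posterior mean for the uniform distribution on that sphere. An unknown radius $t$ may be given a prior $\nu$, possibly improper. For priors with smooth, regularly varying tails, we determine exactly when the resulting estimator is admissible under the unconditional squared-error risk. The answer is an integral test involving the slope of the oracle ridge risk, and it agrees with Brown's fixed-design criterion only when $|n-d|\ge4$. If $\nu(t)\asymp t^{a-1}$, the estimator is admissible if and only if $a\le\min\{2,|n-d|-1\}$. Thus Stein's harmonic prior fails when $|n-d|\le2$, and some proper priors fail when $n=d$. The test also shows that Stein's phenomenon occurs in dimension two: with two predictors and four observations, least squares is minimax but inadmissible, and we exhibit an adaptive ridge estimator that dominates it. In every other case with $d\le2$ and finite risk, least squares is admissible.

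## 1. Introduction

Suppose that we observe $y\in\mathbb R^n$ and an $n\times d$ matrix $X$, where
$$y=X\beta+\varepsilon,\tag{1}$$
the entries of $X$ and $\varepsilon$ are independent $N(0,1)$ variables, and $\beta\in\mathbb R^d$ is unknown. Dicker [7] studied estimation of $\beta$ over the sphere $S^{d-1}(t)$ of radius $t$. He showed that the posterior mean for the uniform distribution $\pi_{S^{d-1}(t)}$ is minimax, that ridge regression is asymptotically as good when $d\to\infty$, and that an unknown radius can be replaced by an estimate at an asymptotically negligible cost.

An unknown radius can also be integrated out. This paper asks which priors on the radius then give an admissible estimator. One might expect the classical answer for a normal mean, since $X$ is ancillary and the posterior does not involve its distribution. The answer is different when $X$ is nearly square.

### 1.1. Statement of problem

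As in [7], the risk
$$R(\hat\beta,\beta)=E_\beta\|\hat\beta-\beta\|^2$$
is averaged over both $X$ and $\varepsilon$. An estimator is *admissible* if no other estimator has a risk that is nowhere larger and somewhere smaller on $\mathbb R^d$. Put
$$m=\min\{d,n\},\qquad k=|n-d|.$$
For a measure $\nu$ on $[0,\infty)$, let $\Pi=\int\pi_{S^{d-1}(t)}\,\nu(dt)$. Every spherically symmetric prior has this form. We assume the following.

**Condition A.** The measure $\nu$ is finite on bounded sets. For some $t_0\ge2$, it has a positive, continuously differentiable density $\nu(t)$ on $(t_0/2,\infty)$, and
$$t\nu'(t)/\nu(t)\to a-1\qquad(t\to\infty)$$
for some $a\in\mathbb R$. If $d>n$, then $a<n$. If $m=1$, then $a>0$.

The restriction $a<n$ makes the posterior proper when $d>n$. Let $\hat\beta_\nu$ be the posterior mean, under $\Pi$, of the projection of $\beta$ onto the row space of $X$. The remaining component of $\beta$ has a symmetric posterior distribution, so $\hat\beta_\nu$ is the posterior mean of $\beta$ whenever that mean exists. The problem is to decide when $\hat\beta_\nu$ is admissible.

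### 1.2. Overview of results

*Section 2: Ridge regression.* We pass to a sequence model and find the order of the slope of the oracle ridge risk at large radii. It depends on $(d,n)$ only through $k$.

*Section 3: An integral test.* Theorem 1 gives a necessary and sufficient condition for admissibility of $\hat\beta_\nu$, for all $d$ and $n$, including $d>n$. We apply it to posterior averages of ridge estimators. The half-Cauchy tail is the heaviest power tail that is admissible at every sample size.

*Section 4: Least squares.* For $n\ge d$, least squares is admissible exactly when $d=1$, $n\ge3$ or $d=2$, $n\ge5$. For $(d,n)=(2,4)$, Theorem 2 gives a dominating ridge estimator that does not use the error variance.

All proofs not given in the text are in the appendices.

*Note on constants.* The integers $d$ and $n$ are arbitrary but fixed. Positive constants $c,C$ may depend on $d,n,\nu$ and may change between appearances. We write $A\asymp B$ if $cB\le A\le CB$.

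### 1.3. Relationship to existing work

The closest result is Brown's [3] characterization of admissible estimators of a normal mean; see also Brown and Hwang [5]. For a fixed design of rank $d$ and the priors considered here, his criterion is
$$\int_{t_0}^\infty\frac{dt}{\nu(t)}=\infty.\tag{2}$$
It places the boundary of admissibility at Stein's harmonic prior $\|\beta\|^{2-d}$, for which $\nu(t)\propto t$. We know of no corresponding characterization for a random design.

For random Gaussian predictors, Stein [18] and Baranchik [1] showed that least squares is inadmissible when $d\ge3$. Dicker [6] showed that adaptive ridge regression dominates it when $d$ and $n$ are large and $d/n$ stays in a compact subset of $(0,1)$. In low dimensions, admissibility follows from the theorems of Stein [17] and James and Stein [12] on location parameters. Their moment conditions on the conditional variance hold in (1) for $d=1$, $n\ge4$ and for $d=2$, $n\ge6$. This leaves three cases with finite risk, namely $(1,3)$, $(2,4)$ and $(2,5)$. To our knowledge they have not been decided before.

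The idea that a heavy-tailed ancillary statistic can destroy admissibility is old. Perng [15] used specially constructed location families to show that such moment conditions cannot be dropped. Brown [4] found a different ancillarity paradox in regression, concerning the intercept when the slopes are nuisance parameters. In the present paper there are no nuisance parameters, and the heavy tail comes from the Gaussian design itself.

Our proof of sufficiency starts from Blyth's method [2] and an inequality of Eaton [8, 9]. The main new step is in the proof of necessity, where a heat equation and a rotation identity allow an improvement to be built from changes in a single direction.

### 1.4. Distributional assumptions

The proof of Theorem 1 uses the law of $X$ only through orthogonal invariance and the eigenvalue bounds in Lemma C.1. A known predictor covariance can be removed by a linear transformation, with the loss transformed accordingly.

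Our admissibility results for least squares persist when the predictor covariance and error variance are unknown. Indeed, by Theorem 1(a), an estimator that does as well on the submodel (1) equals least squares almost everywhere. Inadmissibility at $(2,4)$ persists when the error variance is unknown, by Theorem 2. We do not decide that case when the predictor covariance is unknown.

## 2. Ridge regression

### 2.1. An equivalent sequence model

We use a version of the reduction in [7, Appendix B]. Let $\sigma_1>\dots>\sigma_m$ be the reciprocals of the nonzero eigenvalues of $X^TX$. Write $\sigma=(\sigma_1,\dots,\sigma_m)$ and $\Sigma=\operatorname{diag}(\sigma)$, and let $p(\sigma)$ be the density of $\sigma$. Let $V=(v_1,\dots,v_m)$ contain the corresponding unit eigenvectors, with independent random signs. Then $V$ is a uniformly distributed orthonormal frame, independent of $\sigma$.

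Let $\hat\beta_{\rm ols}$ be the least squares estimator, of minimum norm if $d>n$. Then
$$w:=V^T\hat\beta_{\rm ols}=\theta+\Sigma^{1/2}z,\qquad\theta=V^T\beta,$$
where $z\sim N(0,I_m)$ is independent of $(V,\sigma)$. The image $\bar\Pi$ of $\Pi$ under $\beta\mapsto V^T\beta$ does not depend on $V$. If $\phi_\Sigma$ is the $N(0,\Sigma)$ density, then
$$\hat\beta_\nu=V\hat\theta,\qquad\hat\theta=w+\Sigma\nabla_w\log f,\qquad f(w,\sigma)=\int\phi_\Sigma(w-\theta)\,\bar\Pi(d\theta).\tag{3}$$
By Lemma C.2(a), the $\bar\Pi$-mass of balls grows at most polynomially, so $f$ is finite and smooth.

### 2.2. The slope of the oracle risk

Let $\hat\beta_r(t)=(X^TX+dt^{-2}I_d)^{-1}X^Ty$. By [7, Proposition 1], its risk on $S^{d-1}(t)$ is
$$E\operatorname{tr}(X^TX+dt^{-2}I_d)^{-1}=\Big(1-\frac md\Big)t^2+\tilde R(t),\qquad\tilde R(t)=E\sum_{j=1}^m\frac1{\sigma_j^{-1}+dt^{-2}}.$$
The first term is the error in the null space of $X$, and $\tilde R$ is the error in the row space. Define
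$$\omega_k(t)=\begin{cases}t^{3-k},&k\le2,\\ \log t,&k=3,\\ 1,&k\ge4.\end{cases}$$

**Proposition 1.** For $t\ge2$, $\;t^3\tilde R'(t)\asymp E\min\{t^4,\sigma_1^2\}\asymp\omega_k(t)$.

The second moment of $\sigma_1$ also enters Brown's identity in [7, Lemma B.4], which weights the Fisher information by $\Sigma^2$. Moments of this kind are controlled in [7] by assuming $|n-d|>5$ or $|n-d|>9$. The next section shows what changes when the second moment is infinite.

## 3. An integral test

### 3.1. Priors on the radius and admissibility

**Theorem 1.** Suppose that $\nu$ satisfies Condition A.

(a) If
$$\int_{t_0}^\infty\frac{dt}{\nu(t)\,\omega_k(t)}=\infty,\tag{4}$$
then $\hat\beta_\nu$ is admissible. Moreover, every estimator whose risk is nowhere larger equals $\hat\beta_\nu$ almost surely.

(b) If the integral is finite, then $\hat\beta_\nu$ is inadmissible. There is an estimator that differs from $\hat\beta_\nu$ only in the direction $v_1$ and has strictly smaller risk wherever $R(\hat\beta_\nu,\beta)<\infty$.

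The proof is in Appendix B. By Proposition 1, condition (4) may be written as
$$\int_{t_0}^\infty\frac{dt}{t^3\,\nu(t)\,\tilde R'(t)}=\infty.$$
For $k\ge4$ this is Brown's condition (2). For $k\le3$ it is strictly stronger, as the example $\nu(t)=t\log t$ shows. If $\nu(t)\asymp t^{a-1}$, it reduces to
$$a\le a_k:=\min\{2,\,k-1\}.\tag{5}$$

If $n\ge d$ and (2) holds while (4) fails, we obtain an ancillarity paradox: $\hat\beta_\nu$ is admissible conditionally on every full-rank design, but inadmissible unconditionally. Any improvement must therefore do worse on some designs and recover the loss on others. For $k\le2$, the designs used at radius $t$ are those with $\sigma_1\asymp t^2$, so that the least squares error in one direction is as large as $\beta$ itself.

### 3.2. Averages of ridge estimators

The estimator $\hat\beta_r(t)$ is the posterior mean for the prior $N(0,t^2I_d/d)$. Giving $t$ a prior density $\nu_0$ produces the adaptive estimator
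$$\int_0^\infty\hat\beta_r(t)\,\nu_0(t\mid y,X)\,dt.\tag{6}$$

**Corollary 1.** Suppose that $m\ge2$, that $\nu_0$ is integrable on bounded sets, and that $\nu_0(t)\sim ct^{a-1}$ as $t\to\infty$, with $a<m$. Then (6) is admissible if and only if $a\le\min\{2,|n-d|-1\}$.

For $m\ge3$ this gives the following table.

| Prior on the ridge parameter | $a$ | Admissible exactly when |
|---|---|---|
| $t\,dt$ (Stein's harmonic prior) | $2$ | $\lvert n-d\rvert\ge3$ |
| $dt$ | $1$ | $\lvert n-d\rvert\ge2$ |
| $(1+t)^{-1}dt$ | $0$ | $n\ne d$ |
| $(1+t)^{-3/2}dt$ (proper) | $-1/2$ | $n\ne d$ |
| $(1+t^2)^{-1}dt$ (half-Cauchy) | $-1$ | always |

The half-Cauchy prior has been recommended on other grounds by Gelman [10] and Polson and Scott [16]. The fourth row is consistent with the usual theorem on proper Bayes rules, which requires finite Bayes risk.

The next result shows that, for $n\ge5$, none of the failures in the table is caused by an identically infinite risk function.

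**Proposition 2.** If Condition A holds and $a<n-2$, then $R(\hat\beta_\nu,\beta)$ is $\Pi$-integrable over every bounded set.

## 4. Least squares

### 4.1. One and two predictors

If $n\ge d$ and $\nu(t)=t^{d-1}$, then $\Pi$ is a multiple of Lebesgue measure and $\hat\beta_\nu=\hat\beta_{\rm ols}$. Taking $a=d$ in (5) gives the complete classification.

**Corollary 2.** Suppose that $n\ge d$. Least squares is admissible if and only if either $d=1$ and $n\ge3$, or $d=2$ and $n\ge5$.

For $n\ge d+2$, least squares is minimax over $\mathbb R^d$, with constant risk $d/(n-d-1)$; see Mourtada [13]. For $n=d$ and $n=d+1$ its risk is infinite. Among the cases with finite risk, $(d,n)=(2,4)$ is therefore the only exception to the rule that inadmissibility begins in dimension three.

### 4.2. A dominating ridge estimator

In the exceptional case, the general construction can be replaced by a modification of the ridge rule of Hoerl, Kennard and Baldwin [11]. Let $W=\|y-X\hat\beta_{\rm ols}\|^2$ and define
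$$\check\beta=(X^TX+\lambda I_2)^{-1}X^Ty,\qquad\lambda=\frac{\alpha W}{\|\hat\beta_{\rm ols}\|^2+bW\operatorname{tr}(X^TX)^{-1}}.$$

**Theorem 2.** Suppose that $d=2$ and $n=4$. If $b$ is sufficiently large and $\alpha>0$ is sufficiently small, depending on $b$, then there is $c_{\alpha,b}>0$ such that
$$R(\check\beta,\beta)\le R(\hat\beta_{\rm ols},\beta)-\frac{c_{\alpha,b}}{1+\|\beta\|}\qquad\text{for all }\beta\in\mathbb R^2.$$

The proof is in Appendix A and does not use Theorem 1. Rescaling $y$ leaves $\lambda$ unchanged, so the same estimator dominates least squares for every error variance.

The theorem also applies to any two coefficients in a model with $d\ge2$ and $n=d+2$. Projecting out the other $d-2$ columns leaves model (1) with two predictors and four observations.

## Appendix A

This appendix proves the results other than Theorem 1. Throughout the appendices,
$$g(t)=t\nu(t),\qquad q(t)=\frac{g(t)\,\omega_k(t)}{t^2}.$$
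Then $tg'/g\to a$ and $tq'/q\to a-a_k$, and the integral in (4) is $\int dt/\{tq(t)\}$. Integrating the logarithmic derivative gives, for each $\delta>0$,
$$C_\delta^{-1}u^{a-\delta}\le\frac{g(tu)}{g(t)}\le C_\delta u^{a+\delta}\qquad(t\ge t_0,\ u\ge1).\tag{7}$$
The same bounds hold for $q$, with $a-a_k$ in place of $a$.

**Proof of Proposition 1.** Differentiation gives
$$t^3\tilde R'(t)=2d\,E\sum_{j=1}^m(\sigma_j^{-1}+dt^{-2})^{-2}.$$
The sum is comparable to its largest term, which is comparable to $\min\{t^4,\sigma_1^2\}$. Apply Lemma C.1(c). ∎

**Proof of Corollary 1.** The induced density of $\tau=\|\beta\|$ is proportional to $\tau^{d-1}I(\tau)$, where
$$I(\tau)=\int_0^\infty t^{-d}e^{-d\tau^2/(2t^2)}\nu_0(t)\,dt.$$
A bounded range of $t$ contributes an exponentially small amount to $I$ and $I'$. On the remaining range, substitute $t=\tau u$ and use dominated convergence, which applies because $a<d$. This gives $I(\tau)\sim c'\tau^{a-d}$ and, after an integration by parts in the limiting integral, $\tau I'(\tau)\sim(a-d)c'\tau^{a-d}$. Hence Condition A holds with $\nu(\tau)\asymp\tau^{a-1}$. The estimator (6) is $\hat\beta_\nu$, so (5) applies. ∎

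**Proof of Proposition 2.** Fix a ball $B$. Let $M$, $M_B$ and $M_i$ be the densities of $(y,X)$ integrated against $\Pi$ over $\mathbb R^d$, $B$ and $\{2^{i-1}<\|\beta\|\le2^i\}$, respectively. Jensen's inequality gives
$$\int_BE_\beta\|\hat\beta_\nu\|^2\,\Pi(d\beta)\le\Pi(B)+\sum_{i\ge1}4^i\int\frac{M_BM_i}M\le\Pi(B)+\sum_{i\ge1}4^i\int\min\{M_B,M_i\}.$$
Use $M_B$ on $\{\|y\|>i\}$ and $M_i$ on its complement. Since $\|y\|^2\sim(1+\|\beta\|^2)\chi_n^2$, the last integral is at most
$$Ce^{-ci^2}+Cg(2^i)(i2^{-i})^n$$
for large $i$, with constants depending on $B$. By (7), the series converges if $a+2<n$. ∎

**Proof of Theorem 2.** In this proof we use the original coordinates, so that $w=\hat\beta_{\rm ols}=\beta+\Sigma^{1/2}z$ with $\Sigma=(X^TX)^{-1}$. The variable $W\sim\chi^2_2$ is independent of $(X,z)$. Put
$$s=\operatorname{tr}\Sigma,\qquad\tau=\|\beta\|,\qquad T=bWs,\qquad N(w)=\|w\|^2+T.$$
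Assume that $b\ge1$. The constants below do not depend on $\alpha$ or $b$.

By Lemma C.1, $P(s>u)\asymp u^{-3/2}$ for $u\ge1$. Consequently
$$E\frac{s^2}{\tau^2+s}\le\frac C{1+\tau},\qquad E\frac{s^3}{(\tau^2+s)^2}\ge\frac c{1+\tau}.\tag{8}$$
For $T'\ge s$ and $0\le u\le1$, the triangle inequality gives
$$\frac1{\|\beta+u\Sigma^{1/2}z\|^2+T'}\le\frac{2(1+\|z\|^2)}{\tau^2+T'}.\tag{9}$$

Write $\check\beta=w-\gamma(w)$, where
$$\gamma(w)=\lambda\Sigma(I+\lambda\Sigma)^{-1}w=\lambda\Sigma w-\lambda^2\Sigma^2(I+\lambda\Sigma)^{-1}w.$$
By Stein's lemma, applied conditionally on $(X,W)$, the reduction in risk is $E\{2\operatorname{tr}(\Sigma\nabla\gamma)-\|\gamma\|^2\}$. The term $\lambda\Sigma w$ contributes $\alpha W\Phi(w)$ to $2\operatorname{tr}(\Sigma\nabla\gamma)$, where
$$\Phi(w)=\operatorname{tr}\{\Sigma^2\nabla^2\log N(w)\}.$$
We have $\|w\|\|\nabla\lambda\|\le2\lambda$ and $N\ge\min\{1,bW\}(\|w\|^2+s)$. The other terms are therefore bounded in absolute value by
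$$C\lambda^2s^2(\|w\|^2+s)\le\frac{C\alpha^2(1+W)^2s^2}{\|w\|^2+s}.$$
By (8) and (9),
$$R(\hat\beta_{\rm ols},\beta)-R(\check\beta,\beta)\ge\alpha E\{W\Phi(w)\}-\frac{C\alpha^2}{1+\tau}.\tag{10}$$

Direct differentiation shows that $|\Phi|\le Cs^2/N$ and $\|\nabla^2\Phi\|\le Cs^2/N^2$. If $bW\ge1$, Taylor's formula and (9) give
$$\big|E\{\Phi(w)\mid X,W\}-\Phi(\beta)\big|\le\frac{C_0s^3}{(\tau^2+T)^2}.$$
In two dimensions the Laplacian of $\log N$ is $4T/N^2$. Averaging $\Phi(\beta)$ over the eigenvectors of $\Sigma$ thus gives
$$\frac{2T\operatorname{tr}\Sigma^2}{(\tau^2+T)^2}\ge\frac{s^2T}{(\tau^2+T)^2}.$$
Put $b_0=\max\{1,2C_0\}$. On $\{bW\ge b_0\}$ we obtain
$$E\{W\Phi(w)\mid W\}\ge\frac1{2b}E\Big\{\frac{sT^2}{(\tau^2+T)^2}\Bigm|W\Big\}\ge\frac1{2b}E\frac{s^3}{(\tau^2+s)^2}\ge\frac c{b(1+\tau)}.$$
On $\{bW<b_0\}$ we have $W/N\le b_0/\{b(\|w\|^2+s)\}$, so the same conditional expectation is at least $-C/\{b(1+\tau)\}$.

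Since $P(bW<b_0)\to0$ as $b\to\infty$, it follows that $E\{W\Phi(w)\}\ge c/\{b(1+\tau)\}$ for all large $b$. Now take $\alpha$ small in (10). ∎

## Appendix B

This appendix proves Theorem 1, using the auxiliary estimates in Appendix C.

### B.1. A bound on the excess Bayes risk

Put $\kappa=1/2$ if $m\ge2$ and $\kappa=a/4$ if $m=1$. Fix $\delta>0$ with $2\delta<\kappa$, and with $a+2\delta<n$ if $d>n$.

Let $H:[0,\infty)\to[0,1]$ be a compactly supported Lipschitz function equal to $1$ on $[0,t_0]$. Suppose that a positive function $\eta$ satisfies
$$|tH'(t)|\le\eta(t)\ \text{ a.e.},\qquad\eta(t')\le C_1\eta(t)\max\{t/t',t'/t\}^\delta\qquad(t,t'\ge t_0).\tag{11}$$
Let $\Pi_H(d\beta)=H(\|\beta\|)^2\Pi(d\beta)$, and let $\Delta(H)$ be the amount by which $\int R(\hat\beta_\nu,\beta)\,d\Pi_H$ exceeds the Bayes risk of $\Pi_H$. That Bayes risk is finite, since $\Pi_H$ is finite and compactly supported.

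**Lemma B.1.** Under (11),
$$\Delta(H)\le C\int_{t_0}^\infty q(t)\,\eta(t)^2\,\frac{dt}t,$$
where $C$ depends on $(H,\eta)$ only through $C_1$.

**Proof.** Write the projection of $\Pi_H$ onto $\mathbb R^m$ as $h^2\bar\Pi$, with $h\ge0$. The Bayes rule for $\Pi_H$ is $V\hat\theta_h$, where $\hat\theta_h$ is the posterior mean for $h^2\bar\Pi$.

We first derive Eaton's inequality. Let $\theta,\theta'$ be independent draws from the $\bar\Pi$-posterior given $(w,\sigma)$, and let $E^*$ denote expectation over them. Then
$$\hat\theta_h-\hat\theta=\frac{E^*[(\theta-\theta')\{h(\theta)^2-h(\theta')^2\}]}{2E^*h^2}.$$
By Cauchy–Schwarz,
$$\|\hat\theta_h-\hat\theta\|^2E^*h^2\le E^*\big[\|\theta-\theta'\|^2\{h(\theta)-h(\theta')\}^2\big].$$
The marginal density of $(w,\sigma)$ under $\Pi_H$ is $f\,p\,E^*h^2$. Hence
$$\Delta(H)\le\int\|\theta-\theta'\|^2\{h(\theta)-h(\theta')\}^2\,d\mu,\tag{12}$$
where
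$$d\mu=\frac{\phi_\Sigma(w-\theta)\phi_\Sigma(w-\theta')}{f(w,\sigma)}\,\bar\Pi(d\theta)\,\bar\Pi(d\theta')\,p(\sigma)\,dw\,d\sigma.$$
This measure is symmetric in $\theta$ and $\theta'$. Integrating out either variable leaves the sequence model with prior $\bar\Pi$.

Let $t_i=2^it_0$. Define $A_0=\{\|\theta\|\le t_0\}$ and $A_i=\{t_{i-1}<\|\theta\|\le t_i\}$ for $i\ge1$. By Lemma C.2(a), $G_i:=\bar\Pi(A_i)\asymp g(t_i)$. By symmetry it suffices to bound the part of (12) with $\theta\in A_i$, $\theta'\in A_j$ and $j\le i$.

*Neighboring shells.* Suppose that $i-j\le1$. If $j=0$, Lemma C.2(b) bounds the contribution by $C\eta(t_0)^2$. If $j\ge1$, it bounds the integrand by $C\eta(t_i)^2t_i^{-2}\|\theta-\theta'\|^4$. Moreover,
$$\|\theta-\theta'\|^4\le C\min\{t_i^4,\|w-\theta\|^4\}+C\min\{t_i^4,\|w-\theta'\|^4\}.$$
In each term, integrate out the variable that does not appear. By Lemma C.1(c), the contribution is at most
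$$C\eta(t_i)^2t_i^{-2}(G_i+G_j)\,E\min\{t_i^4,\sigma_1^2\|z\|^4\}\le Cq(t_i)\eta(t_i)^2.$$

*Distant shells.* Suppose that $l=i-j\ge2$. We claim that
$$\mu_{ij}:=\mu(\theta\in A_i,\ \theta'\in A_j)\le CG_i\,t_i^{-k-1}\,2^{-\kappa l}.\tag{13}$$
Let $f_i$ be the part of $f$ contributed by $A_i$. Let $P_i$ denote probability in the sequence model when $\theta$ is drawn from $\bar\Pi$ conditioned on $A_i$. Then
$$\mu_{ij}=\int\frac{f_if_j}f\,p\,dw\,d\sigma\le\int\min\{f_i,f_j\}\,p\,dw\,d\sigma.$$

First let $m\ge2$, and consider the event
$$\mathcal A=\Big\{\min_{\|\vartheta\|\le t_j}\|\Sigma^{-1/2}(w-\vartheta)\|\le l+\frac{t_i}{8\sqrt{\sigma_1}}\Big\}.$$
We have $\mu_{ij}\le G_iP_i(\mathcal A)+G_jP_j(\mathcal A^c)$. Under $P_j$ the minimum is at most $\|z\|$, so Lemma C.1(a) gives
$$P_j(\mathcal A^c)\le Ce^{-l^2/4}\,Ee^{-t_i^2/(256\sigma_1)}\le Ce^{-l^2/4}t_i^{-k-1}.$$
By (7), $G_j\le C2^{Cl}G_i$. Thus $G_jP_j(\mathcal A^c)$ satisfies the bound in (13).

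Under $P_i$, put $\Lambda=l+\|z\|$. On $\mathcal A$, the minimizer $\vartheta$ satisfies
$$\frac{t_i}{4\sqrt{\sigma_1}}\le\|\Sigma^{-1/2}(\theta-\vartheta)\|\le\Lambda+\frac{t_i}{8\sqrt{\sigma_1}}.$$
It follows that
$$\sigma_1\ge\frac{t_i^2}{64\Lambda^2}\qquad\text{and}\qquad|\theta_m|\le t_j+2\Lambda\sqrt{\sigma_m}.$$
The direction of $\theta$ is uniform and $m\ge2$. Given $(z,\sigma)$, the second inequality therefore has probability at most $C2^{-l}\Lambda(1+\sqrt{\sigma_m})$. Integrating over $\sigma$ with Lemma C.1(a), and then over $z$, gives
$$P_i(\mathcal A)\le Cl^{k+2}2^{-l}t_i^{-k-1}.$$
This proves (13) for $m\ge2$.

If $m=1$, use $\min\{f_i,f_j\}\le\sqrt{f_if_j}$. Split the integral over $w$ at $|w|=3t_i/8$ and apply Cauchy–Schwarz to each part. This gives
$$\mu_{ij}\le C\sqrt{G_iG_j}\;Ee^{-ct_i^2/\sigma_1}\le C\sqrt{G_iG_j}\;t_i^{-k-1}.$$
Here $a>0$, so $G_j\le C2^{-al/2}G_i$ by (7), and (13) follows.

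On distant shells, Lemma C.2(b) bounds the integrand of (12) by $Ct_i^2\eta(t_i)^22^{2\delta l}$. Since $2\delta<\kappa$, summing over $j$ with (13) gives at most
$$CG_i\,t_i^{1-k}\eta(t_i)^2\le Cq(t_i)\eta(t_i)^2.$$
Altogether $\Delta(H)\le C\sum_{i\ge0}q(t_i)\eta(t_i)^2$. By (7) and (11), this sum is comparable to the stated integral. ∎

### B.2. Proof of Theorem 1(a)

Condition (4) implies $a\le a_k$. We construct functions $H_T$, satisfying (11) with $C_1$ independent of $T$, such that $\Delta(H_T)\to0$ as $T\to\infty$.

Suppose that $a<a_k$. Let $H_T$ equal $1$ on $[0,T]$, $1-\log(t/T)$ on $[T,eT]$, and $0$ thereafter. Take
$$\eta(t)=e^\delta\min\{t/T,T/t\}^\delta.$$
Since $\int q\,dt/t<\infty$, Lemma B.1 and dominated convergence give $\Delta(H_T)\to0$.

Suppose that $a=a_k$. Put $J(t)=\int_{t_0}^tdu/\{uq(u)\}$ and, for $t\ge t_0$, take
$$H_T(t)=\Big(1-\frac{J(t)}{J(T)}\Big)_+,\qquad\eta(t)=\frac{\min\{1,T/t\}^{\delta/2}}{J(T)\,q(t)}.$$
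The bounds (7) for $q$, whose index is now zero, give (11). They also give $J(T)\ge c/q(T)$ for $T\ge2t_0$. By Lemma B.1 and (4),
$$\Delta(H_T)\le\frac C{J(T)}+\frac C{J(T)^2q(T)}\le\frac C{J(T)}\to0.$$

Now let $\tilde\beta$ have risk nowhere larger than that of $\hat\beta_\nu$. The parallelogram identity gives
$$R\Big(\frac{\tilde\beta+\hat\beta_\nu}2,\beta\Big)+\frac14E_\beta\|\tilde\beta-\hat\beta_\nu\|^2\le R(\hat\beta_\nu,\beta).$$
Integrating against $\Pi_{H_T}$, we find
$$\int_{\|\beta\|\le t_0}E_\beta\|\tilde\beta-\hat\beta_\nu\|^2\,\Pi(d\beta)\le4\Delta(H_T)\to0.$$
This ball has positive prior mass, and the laws of the data are mutually absolutely continuous. Thus $\tilde\beta=\hat\beta_\nu$ almost surely under every $\beta$. ∎

### B.3. Two differential identities

Fix $\beta\in\mathbb R^d$. The law $Q$ of $\theta=V^T\beta$ is spherically symmetric and compactly supported, and $\theta$ is independent of $(\sigma,z)$. Writing $\partial_j=\partial/\partial w_j$, put
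$$f_Q(w,\sigma)=\int\phi_\Sigma(w-\theta)\,Q(d\theta),\qquad F=\frac{f_Q}f,\qquad\ell_j=\partial_j\log f.$$
The next lemma expresses the derivatives of $F$ in $\sigma_1,w_2,\dots,w_m$ through $\partial_1F$, with coefficients that do not depend on $\beta$.

**Lemma B.2.** For $2\le j\le m$, let $\xi_j=\sigma_1-\sigma_j$ and $\rho_j=w_1+\xi_j\ell_1$. Then
$$\partial_{\sigma_1}F=\tfrac12\partial_1^2F+\ell_1\partial_1F,\qquad\rho_j\,\partial_jF=(w_j-\xi_j\ell_j)\,\partial_1F-\xi_j\,\partial_j\partial_1F.$$

**Proof.** Let $\psi$ be either $f$ or $f_Q$. It satisfies the heat equation $\partial_{\sigma_1}\psi=\frac12\partial_1^2\psi$.

The mixing measure is rotation invariant, so it integrates $(\theta_1\partial_{\theta_j}-\theta_j\partial_{\theta_1})\phi_\Sigma(w-\theta)$ to zero. Since $\partial_{\theta_j}\phi_\Sigma=-\partial_j\phi_\Sigma$ and $\theta_j\phi_\Sigma=(w_j+\sigma_j\partial_j)\phi_\Sigma$, this says that
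$$w_1\partial_j\psi-w_j\partial_1\psi+\xi_j\,\partial_1\partial_j\psi=0.$$
In each of the two equations, substitute $\psi=Ff$, subtract $F$ times the equation for $f$, and divide by $f$. ∎

We use these identities on a family of regions that move out to infinity. For $u\in[1,2]$, define
$$\varphi(t,u)=\begin{cases}ut^2,&k\le2,\\ t^{u/2},&k=3,\\ 2u,&k\ge4.\end{cases}$$
Write $\sigma'=(\sigma_2,\dots,\sigma_m)$, and let $D$ be the box in Lemma C.1(b). Both are omitted if $m=1$. Let $K=[L,2L]\times[1,2]^{m-1}$ and
$$\mathcal R_t=\{(w,\sigma):\ w\in tK,\ \sigma_1\in\varphi(t,[1,2]),\ \sigma'\in D\},\qquad t\ge t_*,\tag{14}$$
with $L$ and $t_*\ge4$ chosen in Lemma C.3. In each of the three cases, direct calculation and Lemma C.1(b) give, on $\mathcal R_t$,
$$2\le\sigma_1\le2t^2,\qquad|t\,\partial_t\varphi|\le4t^2,\qquad\sigma_1^2\,p(\sigma)\,\partial_u\varphi\ge c\,\omega_k(t).\tag{15}$$

Fix a smooth function $\zeta\ge0$, not identically zero, supported in the interior of $K$. Define
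$$U_\beta(t)=\int_D\int_1^2\int_K\zeta(x)^2\,F\{tx,\varphi(t,u),\sigma'\}\,dx\,du\,d\sigma'.$$
This function is positive and continuously differentiable. By Lemma C.3(b), $U_\beta(t)\to0$ as $t\to\infty$.

**Lemma B.3.** There are functions $\gamma_t(w,\sigma)$, vanishing outside $\mathcal R_t$ and not depending on $\beta$, such that for all $\beta$ and $t\ge t_*$,
$$E_\beta\{\gamma_t\,(\theta_1-\hat\theta_1)\}=tU_\beta'(t),\qquad E_\beta\gamma_t^2\le\frac{CU_\beta(t)}{q(t)}.$$
The constant $C$ does not depend on $\beta$.

**Proof.** Write $\zeta_t(w)=\zeta(w/t)$. Let $\langle\cdot\rangle_t$ denote integration over $(x,u,\sigma')$, with $w=tx$ and $\sigma_1=\varphi(t,u)$. The chain rule gives
$$tU_\beta'(t)=\Big\langle\zeta_t^2\Big(\sum_{j=1}^mw_j\partial_jF+t\,\partial_t\varphi\;\partial_{\sigma_1}F\Big)\Big\rangle_t.$$
Insert Lemma B.2, noting that $\rho_j\ge t$ by Lemma C.3(a). Integrate each second derivative by parts once in $w$. There are no boundary terms, and we obtain $tU_\beta'(t)=\langle B_t\,\partial_1F\rangle_t$, where
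$$B_t=\zeta_t^2w_1+t\,\partial_t\varphi\,\Big\{\zeta_t^2\ell_1-\frac12\partial_1(\zeta_t^2)\Big\}+\sum_{j=2}^m\Big\{\frac{\zeta_t^2w_j(w_j-\xi_j\ell_j)}{\rho_j}+\partial_j\Big(\frac{\zeta_t^2\xi_jw_j}{\rho_j}\Big)\Big\}.$$
The function $B_t$ does not depend on $\beta$. Lemma C.3(a), (15) and the bound $|\partial_j(\zeta_t^2)|\le C\zeta_t/t$ give $|B_t|\le Ct\zeta_t$.

On $\mathcal R_t$, set
$$\gamma_t=\frac{B_t}{\sigma_1\,f\,p\;t^m\,\partial_u\varphi}.$$
By (3) and its analogue for $Q$,
$$E_\beta(\theta_1-\hat\theta_1\mid w,\sigma)=\sigma_1\,\partial_1F/F.$$
The density of $(w,\sigma)$ is $Ffp$, and $dw\,d\sigma=t^m\,\partial_u\varphi\,dx\,du\,d\sigma'$. Therefore
$$E_\beta\{\gamma_t(\theta_1-\hat\theta_1)\}=\langle B_t\,\partial_1F\rangle_t=tU_\beta'(t).$$
Finally, $t^mf\ge cg(t)$ by Lemma C.3(a). Together with (15), this gives
$$E_\beta\gamma_t^2=\Big\langle\frac{B_t^2F}{t^mf\cdot\sigma_1^2\,p\,\partial_u\varphi}\Big\rangle_t\le\frac{Ct^2U_\beta(t)}{g(t)\,\omega_k(t)}=\frac{CU_\beta(t)}{q(t)}.\qquad∎$$

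### B.4. Proof of Theorem 1(b)

If the risk of $\hat\beta_\nu$ is infinite everywhere, the zero estimator dominates it. Assume otherwise.

Since the integral in (4) is finite, the function
$$\Gamma(t)=1+\int_{t_*}^t\frac{du}{uq(u)}$$
is bounded. For $\alpha>0$, define
$$\gamma=-\alpha\int_{t_*}^\infty\Gamma(t)\,\gamma_t\,\frac{dt}t,\qquad\tilde\beta=\hat\beta_\nu+\gamma\,v_1.$$
At a given data point, $\gamma_t$ vanishes unless $w_1/(2L)\le t\le w_1/L$. This interval has $dt/t$-measure $\log2$. By Cauchy–Schwarz and Lemma B.3,
$$E_\beta\gamma^2\le\alpha^2E_\beta\Big(\int_{t_*}^\infty\Gamma|\gamma_t|\frac{dt}t\Big)^2\le C\alpha^2I_\beta,\qquad I_\beta:=\int_{t_*}^\infty\frac{U_\beta(t)}{tq(t)}\,dt.\tag{16}$$
Here $I_\beta<\infty$ because $U_\beta$ is bounded, and $C$ does not depend on $\beta$.

Suppose that $R(\hat\beta_\nu,\beta)<\infty$. Then (16) justifies Fubini's theorem. Using Lemma B.3, integration by parts and $U_\beta(t)\to0$, we get
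$$E_\beta\{\gamma(\theta_1-\hat\theta_1)\}=-\alpha\int_{t_*}^\infty\Gamma(t)U_\beta'(t)\,dt=\alpha U_\beta(t_*)+\alpha I_\beta.$$
Consequently
$$R(\hat\beta_\nu,\beta)-R(\tilde\beta,\beta)=2E_\beta\{\gamma(\theta_1-\hat\theta_1)\}-E_\beta\gamma^2\ge2\alpha U_\beta(t_*)+(2\alpha-C\alpha^2)I_\beta.$$
For $\alpha\le2/C$ this is strictly positive at every such $\beta$. Where the risk of $\hat\beta_\nu$ is infinite, the risk of $\tilde\beta$ cannot be larger.

Finally, average $\tilde\beta$ over the random signs of the eigenvectors. This gives a nonrandomized estimator and, by Jensen's inequality, does not increase the risk. ∎

## Appendix C

**Lemma C.1.**

(a) For $u>0$, $P(\sigma_1\ge u)\le Cu^{-(k+1)/2}$ and $Ee^{-u/\sigma_1}\le Cu^{-(k+1)/2}$. If $m\ge2$, then also $E(\sqrt{\sigma_m};\,\sigma_1\ge u)\le Cu^{-(k+1)/2}$.

(b) Fix a compact box $D\subset\{1>\sigma_2>\dots>\sigma_m>0\}$ with nonempty interior. Then $p(\sigma)\ge c\,\sigma_1^{-(k+3)/2}$ for $\sigma_1\ge2$ and $\sigma'\in D$.

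(c) For $t\ge2$, $E\min\{t^4,\sigma_1^2\}\asymp\omega_k(t)$.

**Proof.** By [14, Corollary 3.2.19], the eigenvalues $s_j=1/\sigma_j$ have joint density proportional to
$$\prod_{j=1}^ms_j^{(k-1)/2}e^{-s_j/2}\prod_{i<j}(s_j-s_i),\qquad0<s_1<\dots<s_m.$$
Bound $s_j-s_1$ by $s_j$ and $e^{-s_1/2}$ by $1$, and integrate $s_1$ over $(0,1/u)$. This produces the factor $Cu^{-(k+1)/2}$. The integral over the remaining variables is finite, even with an extra factor $s_m^{-1/2}$ when $m\ge2$. This proves the two tail bounds in (a). The remaining bound follows from $Ee^{-u/\sigma_1}=P(\sigma_1\ge u/\mathcal E)$, where $\mathcal E$ is an independent standard exponential variable.

Part (b) follows by changing variables, since $s_j-s_1\ge1/2$ for $j\ge2$ on the stated set. Together, (a) and (b) give $P(\sigma_1\ge u)\asymp u^{-(k+1)/2}$ for $u\ge1$. Part (c) now follows from
$$E\min\{t^4,\sigma_1^2\}=\int_0^{t^2}2uP(\sigma_1\ge u)\,du.\qquad∎$$

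**Lemma C.2.**

(a) The measure $\bar\Pi$ is finite on bounded sets. On $\{\|\theta\|\ge t_0\}$ it has a continuously differentiable density $\bar\pi$ satisfying
$$\bar\pi(\theta)\asymp g(\|\theta\|)\|\theta\|^{-m},\qquad\|\nabla\bar\pi(\theta)\|\le C\bar\pi(\theta)/\|\theta\|.$$

(b) Let $H$ satisfy (11), and let $h^2\bar\Pi$ be the projection of $\Pi_H$. There is a radial version of $h$ that is locally Lipschitz on $[t_0,\infty)$, with $|th'(t)|\le C\eta(t)$. If $t=\max\{t_0,\|\theta\|\}$ and $t'=\max\{t_0,\|\theta'\|\}\le t$, then
$$|h(\theta)-h(\theta')|\le C\eta(t)(t/t')^\delta.$$

**Proof.** If $d\le n$, then $\bar\Pi=\Pi$ and $h=H$. Part (a) is immediate, and (b) follows by integrating (11).

Suppose that $d>n$. Projection divides the radius by an independent variable $Y\ge1$, where $Y^{-2}\sim\operatorname{Beta}\{n/2,(d-n)/2\}$. Thus $P(Y>u)\le Cu^{-n}$. Since $a<n$, (7) shows that $\bar\Pi$ is finite on bounded sets.

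For $t\ge t_0$, the radial part of $\bar\Pi$ is $\bar g(t)\,dt/t$, where $\bar g(t)=Eg(tY)$. By (7), $\bar g\asymp g$. Since $tg'/g$ is bounded, we may differentiate under the expectation to get $|t\bar g'|\le C\bar g$. This proves (a).

For (b), let $E_t$ denote expectation over $Y$ with weight $g(tY)/\bar g(t)$. Then $h(t)^2=E_tH(tY)^2$ for $t\ge t_0$. Since $a+2\delta<n$, (7) gives $\sup_{t\ge t_0}E_tY^{2\delta}<\infty$. Differentiating,
$$t\,(h^2)'(t)=2E_t\{H(tY)\,tYH'(tY)\}+\operatorname{Cov}_t\Big\{H(tY)^2,\ \frac{tYg'(tY)}{g(tY)}\Big\}.$$
By (11), both $|tYH'(tY)|$ and $|H(tY)-H(t)|$ are at most $C\eta(t)Y^\delta$. Cauchy–Schwarz therefore bounds the first term by $Ch(t)\eta(t)$.

The second argument of the covariance is bounded. If $Y'$ is an independent copy of $Y$ under $E_t$, the covariance is thus at most
$$C\,E_t|H(tY)^2-H(tY')^2|\le Ch(t)\eta(t)$$
in absolute value, again by Cauchy–Schwarz. It follows that $h$ is locally Lipschitz and $|th'|\le C\eta$.

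It remains to treat the central ball. For $\|\theta\|\le2t_0$ and $\tau=\|\beta\|>4t_0$, the joint density of $(\theta,\tau)$ under $\Pi$ is proportional to
$$g(\tau)\,\tau^{1-d}(\tau^2-\|\theta\|^2)^{(d-n)/2-1}\asymp g(\tau)\,\tau^{-n-1}.$$
Hence the conditional density of $\tau$ given $\theta$ is at most $Cg(\tau)\tau^{-n-1}$ on $(4t_0,\infty)$. Also $1-H(\tau)\le C\eta(t_0)\tau^\delta$. By Jensen's inequality,
$$0\le1-h(\theta)\le E\{1-H(\tau)\mid\theta\}\le C\eta(t_0)\qquad(\|\theta\|\le2t_0).$$
Combining this with the integral of the derivative bound, and using (11), proves the last assertion. ∎

**Lemma C.3.** The constants $L\ge1$ and $t_*$ in (14) can be chosen so that the following hold.

(a) On $\mathcal R_t$, for $t\ge t_*$,
$$f\ge c\,g(t)\,t^{-m},\qquad|\ell_j|\le C/t\quad(1\le j\le m),$$
and, for $2\le j\le m$, $\rho_j\ge t$ and $|\partial_j\rho_j|\le C$.

(b) For every compactly supported probability measure $Q$, $\sup_{\mathcal R_t}f_Q/f\to0$ as $t\to\infty$.

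**Proof.** Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. For $t\ge4t_0$, put $\pi_t(\theta)=\bar\pi(\theta)\chi(\|\theta\|/t)$. Write
$$f=f^{\rm out}+f^{\rm in},\qquad f^{\rm out}(w,\sigma)=E\,\pi_t(w+\Sigma^{1/2}z),$$
where the expectation is over $z$ only. By Lemma C.2(a) and (7), for $\|w\|\ge t$,
$$\pi_t(\theta)+t\|\nabla\pi_t(\theta)\|\le C\bar\pi(w)\Big(1+\frac{\|\theta-w\|}t\Big)^C,$$
and $\pi_t(\theta)\ge c\bar\pi(w)$ when $\|\theta-w\|\le t/2$. On $\mathcal R_t$ every $\sigma_j$ is at most $2t^2$. Therefore
$$f^{\rm out}\asymp\bar\pi(w),\qquad|\partial_jf^{\rm out}|\le\frac{C\bar\pi(w)}t,\qquad|\partial_1\partial_jf^{\rm out}|\le\frac{C\bar\pi(w)}{t\sqrt{\sigma_1}}.\tag{17}$$
For the last bound, let $\partial_j$ act on $\pi_t$ and $\partial_1$ on the Gaussian kernel. The constants in (17) do not depend on $L$. For each fixed $L$, the first relation gives $f\ge cg(t)t^{-m}$.

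Suppose that $m\ge2$ or $k\ge3$. Then $\sigma_m\le t$ on $\mathcal R_t$. The measure defining $f^{\rm in}$ has mass at most polynomial in $t$. It is supported in $\{\|\theta\|\le t/2\}$, where $|w_m-\theta_m|\ge t/2$. Hence $f^{\rm in}$ and its first two derivatives in $w$ are $O(e^{-t/10})$ for each fixed $L$. The same bound holds for $f_Q$, which proves (b) in this case.

By (17), there is now a constant $C_0$, independent of $L$, such that $|\ell_j|\le C_0/t$ once $t\ge t_*(L)$. Choose $L=2C_0+1$. For $j\ge2$,
$$\rho_j=w_1+\xi_j\ell_1\ge Lt-2C_0t=t,$$
and
$$|\partial_j\rho_j|=\xi_j\Big|\frac{\partial_1\partial_jf}f-\ell_1\ell_j\Big|\le C\Big(\frac{\sqrt{\sigma_1}}t+\frac{\sigma_1}{t^2}\Big)\le C.$$

Finally, suppose that $m=1$ and $k\le2$, and take $L=1$. Since $a>0$, (7) gives $\bar\Pi([-t,t])\le Cg(t)$. Here $\sigma_1\asymp t^2$, so $|\partial_1f^{\rm in}|\le Cg(t)/t^2$. Together with (17), this proves (a). Also $f_Q\le C/t$, so $f_Q/f\le C/g(t)\to0$, which proves (b). ∎
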